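\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\makeatletter
\renewcommand\paragraph{\@startsection{paragraph}{4}{0pt}{1ex \@plus .2ex}{-0.5em}{\normalfont\bfseries}}
\makeatother

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{example}{\textsc{Example}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}_2}
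\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\lse}{lse}
\DeclareMathOperator{\hub}{hub}

\title[Query Complexity of Mean-Field Optimization]{The Query Complexity of Convex Mean-Field Optimization with Bounded Stochastic Subgradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many stochastic subgradients are needed to minimize the sum of a potential energy, an interaction energy, and the entropy. The potential is convex and Lipschitz. The interaction kernel is a convex Lipschitz function plus a known positive semidefinite quadratic form. The Lipschitz parts are accessed through an unbiased oracle bounded by $G$, and the benchmark lies within Wasserstein distance $D$ of a given initial law. Idealized methods reach error $\eps$ in $O(G^2D^2/\eps^2)$ iterations, but each iteration moves infinitely many particles. For $GD\ge1$ and $\eps$ below a small multiple of $GD$, we prove that the worst-case number of queries, over all dimensions, is of order $G^4D^4/\eps^4$ when $\eps\ge1$, and of order $G^4D^4/\eps^3$, up to one logarithm, when $\eps<1$. The upper bound combines virtual particles with a procedure that simulates many steps of stochastic gradient Langevin dynamics at the cost of a few. It needs no smoothness, strong convexity, or weak interaction. The matching lower bound applies to every algorithm, and uses a quadratic kernel. For purely Lipschitz kernels and large $GD$, we prove a lower bound of order $G^3D^3/(\eps^2(1+\eps))$, which already shows that no implementable method attains the idealized guarantee.
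\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{sec:intro}
Equilibria of interacting particle systems, and the targets of many inference procedures, are minimizers of a free energy
\begin{equation}
\cF(\mu)=\int V\dd\mu+\frac12\iint W_A(x-y)\dd\mu(x)\dd\mu(y)+\Ent(\mu),\qquad \mu\in\cP(\R^d).
\label{eq:objective}
\end{equation}
Here $V$ is a potential and $\Ent$ is the negative entropy. We write the interaction kernel as $W_A(z)=W(z)+\frac12\langle z,Az\rangle$, where $W$ is Lipschitz and $A\succeq0$ is a known matrix. When $V$ and $W$ are convex, $\cF$ is convex along Wasserstein geodesics, and one expects the theory of stochastic convex optimization to carry over.

At the level of measures, it does. \citet{sharrock2025} study the forward-flow discretization of the gradient flow of $\cF$. If the stochastic gradients are bounded by $G$, and the minimizer and the iterates stay within distance $D$ of the starting point, their tuning-free schedule \textsc{Fuse} has the guarantee
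\begin{equation}
\cF(\bar\mu_T)-\min\cF=\widetilde O\big(GD/\sqrt T\big).
\label{eq:ideal}
\end{equation}
This is the optimal Euclidean rate, and it is free of the dimension. However, $T$ counts updates of an entire probability measure. The methods that are run in practice use finitely many particles, and \citeauthor{sharrock2025} leave their analysis open.

To see what is at stake, suppose that a query returns one stochastic subgradient at one location. Without interaction, a single particle has exactly the law of the idealized iterate, so $T$ iterations cost $T$ queries. With interaction, step $t$ needs a sample from the current law in order to estimate the force. Producing a fresh sample takes $t$ further steps, and the total cost becomes $T^2\asymp(GD/\eps)^4$. Is this loss an artifact of the method, or is optimization over measures harder than its Euclidean counterpart?

We show that it is harder, and we determine by how much.

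\subsection{Contributions}
Throughout this list, $V$ and $W$ are convex, the oracle is bounded by $G$, $GD\ge1$, and $\eps\le cGD$ for a small universal constant $c$.
\begin{itemize}
\item We determine the worst-case query complexity $Q^*$ of \eqref{eq:objective}, over all dimensions, initial laws, and matrices $A\succeq0$ (Corollary \ref{cor:main}):
\begin{equation}
\boxed{\;c\Big(\frac{GD}{\eps}\Big)^4\min\{1,\eps\}\;\le\;Q^*(G,D,\eps)\;\le\;C\Big(\frac{GD}{\eps}\Big)^4\min\Big\{1,\;\eps\log\frac{GD}{\eps}\Big\}.\;}
\label{eq:main}
\end{equation}
For fixed $G$ and $D$, the best error after $Q$ queries therefore decays as $Q^{-1/3}$, up to a logarithm.
\item We give an implementable algorithm that attains the upper bound (Theorem \ref{thm:upper}). Its step size depends only on $G$ and $\eps$, it can be stopped at any time, and there is no particle number to choose.
\item We show that $N$ steps of stochastic gradient Langevin dynamics with step size $\eta$, and with arbitrary time-dependent drifts bounded by $G$, can be simulated to total variation error $\tau$ using $O(1+N\eta G^2\log(4N/\tau))$ queries on average (Lemma \ref{lem:ff}). This is what lowers $\eps^{-4}$ to $\eps^{-3}$.
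\item We prove lower bounds for all adaptive randomized algorithms. The bound in \eqref{eq:main} holds for a known quadratic kernel (Theorem \ref{thm:lower}). For $A=0$ and $GD\ge1/c$, a known Lipschitz kernel forces $c(GD/\eps)^3\min\{1,\eps\}$ queries (Theorem \ref{thm:lip}). Thus \eqref{eq:ideal} fails for every method if $T$ counts queries.
\end{itemize}

\subsection{Related Work}

\subsubsection{Optimization on the Space of Probability Measures}\leavevmode

\paragraph{Idealized Methods} The one-step inequalities behind \eqref{eq:ideal} go back to the analysis of Langevin Monte Carlo by \citet{durmus2019}. \citet{sharrock2025} extend them to interaction energies and combine them with the step sizes of \citet{ivgi2023}. Our Proposition \ref{prop:rate} is a variant of this argument. Acceleration in Wasserstein space is studied by \citet{monmarche2026} and \citet{nylof2026}.

\paragraph{Particle Methods} Most guarantees for finite systems rest on propagation of chaos \citep[e.g.,][]{suzuki2023,kook2024}. They assume smoothness, together with strong convexity or a log-Sobolev inequality, and they depend on the dimension. The idea of driving the dynamics with one fresh \emph{virtual particle} per step is due to \citet{das2023}. It was applied to mean-field optimization by \citet{tankala2025}, whose result for pairwise energies assumes smoothness, a log-Sobolev inequality, and weak interaction. Theirs is the algorithm closest to ours, and we also adopt their view of the output as a conditional law. We know of no previous matching upper and lower query bounds for \eqref{eq:objective} with interaction.

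\subsubsection{Oracle Complexity and Exact Simulation}\leavevmode

\paragraph{Lower Bounds} Stochastic convex optimization in Euclidean space has complexity $\Theta(G^2D^2/\eps^2)$ \citep{nemirovski1983,agarwal2012}. We use the standard method of hiding signs in biased coins and applying Fano's inequality. Lower bounds for sampling from stochastic gradients, without interaction, appear in \citet{chatterji2022}, \citet{chen2026b}, and \citet{ou2026}. Our hard instances have the form of the log-concave latent variable models studied by \citet{kuntz2023} and \citet{caprio2025}. The exponents three and four also occur in conditional stochastic optimization \citep{hu2020}, under a different oracle model.

\paragraph{Exact Simulation} Lemma \ref{lem:ff} draws on two known ideas. One is the randomized parametrix expansion, with time gaps drawn from a singular density \citep{bally2015,andersson2017,henry2017}. The other is rejection sampling with an estimated acceptance probability \citep{beskos2005}, recently developed for gradient oracles by \citet{chen2026a,chen2026b,chen2026c}. We apply them to a discrete chain whose drift may be discontinuous and may change at every step.

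\subsection{Paper Organization}
Section \ref{sec:prelim} collects the known results that we use. Section \ref{sec:opt} defines the cost model and the discretization. Section \ref{sec:main} states the upper and lower bounds, Section \ref{sec:alg} gives the algorithms, and Section \ref{sec:concl} concludes. The longer proofs are in Appendices \ref{app:upper} and \ref{app:lower}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{General Notation}
We write $\cP(\R^d)$ for the probability measures with finite second moment and $\|\cdot\|$ for the Euclidean norm. We set $\Ent(\mu)=\int\mu\log\mu$ if $\mu$ has a density, and $\Ent(\mu)=+\infty$ otherwise. The translate of $\nu$ by a vector $\theta$ is denoted $\theta+\nu$. The letters $c$ and $C$ stand for positive universal constants whose values may change between occurrences.

\subsection{The Wasserstein Space}
The squared Wasserstein distance $W_2^2$ is jointly convex under mixtures. If $\nu$ and $\nu'$ are centered, then
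\begin{equation}
W_2^2(\theta+\nu,\theta'+\nu')=\|\theta-\theta'\|^2+W_2^2(\nu,\nu').
\label{eq:split}
\end{equation}
Let $C_P(\rho)$ be the Poincar\'e constant of $\rho$, so that $C_P(\rho^{\otimes n})=C_P(\rho)$. For log-concave $\rho$ on $\R$, we have $C_P(\rho)\le12\Var(\rho)$ \citep{bobkov1999}. For any probability density $f$ with respect to a measure $\rho$ on $\R^n$, we have \citep{liu2020}
\begin{equation}
W_2^2(f\rho,\rho)\le2C_P(\rho)\Var_\rho(f).
\label{eq:liu}
\end{equation}
We also use the Gibbs variational principle, $\int U\dd\mu+\Ent(\mu)\ge-\log\int e^{-U}$, with equality for $\mu\propto e^{-U}$. Finally, if $U(\theta,x)$ is jointly convex, then $\theta\mapsto-\log\int e^{-U(\theta,x)}\dd x$ is convex \citep{prekopa1973}.

\subsection{The Ornstein--Uhlenbeck Flow}
For $A\succeq0$, let
\[
\cH(\nu)=\frac12\int\langle u,Au\rangle\dd\nu(u)+\Ent(\nu).
\]
This functional is geodesically convex, and its gradient flow is the semigroup
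\[
P_t(u,\cdot)=\mathcal N(e^{-tA}u,\Sigma_t),\qquad \Sigma_t=2\int_0^te^{-2sA}\dd s\succeq2t\,e^{-2tA}.
\]
The evolution variational inequality \citep[Chapter 11]{ambrosio2008}, together with the decrease of $\cH$ along the flow, gives
\begin{equation}
2t\,[\cH(\nu P_t)-\cH(\rho)]\le W_2^2(\nu,\rho)-W_2^2(\nu P_t,\rho)
\label{eq:evi}
\end{equation}
for all $t>0$ and $\nu,\rho\in\cP(\R^d)$. For $A=0$, this is \citet[Lemma 5]{durmus2019}.

\section{Optimization on the Wasserstein Space}
\label{sec:opt}

\subsection{The Objective Function}
Let $\cE(\mu)=\int V\dd\mu+\frac12\iint W(x-y)\dd\mu(x)\dd\mu(y)$. If $\mu$ has mean $m$, the quadratic part of the interaction energy equals $\frac12\int\langle x-m,A(x-m)\rangle\dd\mu(x)$. Hence
\begin{equation}
\cF(\theta+\nu)\le\cE(\theta+\nu)+\cH(\nu),\qquad\text{with equality if $\nu$ is centered.}
\label{eq:lift}
\end{equation}
Given an initial law $\mu_0\in\cP(\R^d)$ and $D>0$, our benchmark is
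\[
\cF^*_D=\inf\{\cF(\pi):W_2(\mu_0,\pi)\le D\}.
\]
This equals $\min\cF$ whenever a minimizer lies within distance $D$ of $\mu_0$.

\subsection{Stochastic Gradients and Cost}
An algorithm knows $d,\mu_0,A,G,D$, and $\eps$. It learns about $V$ and $W$ by submitting pairs $(x,y)$. Each query returns a random vector $g(x,y)$, which estimates $\nabla V(x)+\nabla W(x-y)$.

Empirical measures have infinite entropy, so we must say how a measure is returned. An \emph{algorithm} has two stages, both of which may be randomized and may make adaptive queries. The first stage produces a seed. The second stage, given the seed, produces a point in $\R^d$. The \emph{output} $\hat\mu$ is the conditional law of this point given the seed, so repeating the second stage gives independent draws from $\hat\mu$. For instance, the seed may be a particle cloud, and the second stage may draw from a kernel density estimate.

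The \emph{error} of the algorithm is $\E\cF(\hat\mu)-\cF_D^*$. Its \emph{cost} is the expected number of queries made by the first stage and by one run of the second. Other computation is free.

\subsection{Time Discretization}
\label{sec:scheme}
We take explicit steps for $\cE$ and follow the exact flow of $\cH$, keeping track of a center $\theta_t$ as suggested by \eqref{eq:lift}. Fix $\eta>0$. Let $\theta_1$ be the mean of $\mu_0$, and write $\mu_0=\theta_1+\nu_{1/2}$. For $t\ge1$, set
\begin{align}
\nu_t&=\nu_{t-1/2}P_\eta,\qquad \mu_t=\theta_t+\nu_t. \label{eq:s1}
\intertext{Draw a virtual particle $Y_t$ whose law, given the past, is within total variation distance $1/(t+1)$ of $\mu_t$. Then set}
\theta_{t+1}&=\theta_t-\eta\,g(Y_t,Y_t), \label{eq:s2}\\
\nu_{t+1/2}&=\mathrm{Law}\big(U-\eta\,g(\theta_t+U,Y_t)\big),\qquad U\sim\nu_t. \label{eq:s3}
\end{align}
In \eqref{eq:s3}, the law is over $U$ and the oracle's answer, with $\theta_t$ and $Y_t$ held fixed. The measures are never stored. Given the list $(\theta_s,Y_s)_{s<t}$, the measure $\nu_t$ is the law of $U_t$ in the Markov chain
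\begin{equation}
U_1\sim\nu_{1/2}P_\eta,\qquad U_{s+1}\sim P_\eta\big(U_s-\eta\,g(\theta_s+U_s,Y_s),\,\cdot\,\big).
\label{eq:chain}
\end{equation}

\section{Main Results}
\label{sec:main}

\subsection{Assumptions}

\begin{assumption}
\label{ass:convex}
The functions $V,W:\R^d\to\R$ are convex, $W$ is even, and $A$ is symmetric positive semidefinite.
\end{assumption}

\begin{assumption}
\label{ass:oracle}
Each query is answered with fresh randomness, according to a fixed Markov kernel. There are Borel selections $v\in\partial V$ and $w\in\partial W$, with $w$ odd, such that for all $x,y$,
\[
\E\,g(x,y)=v(x)+w(x-y),\qquad \|g(x,y)\|\le G\quad\text{a.s.}
\]
\end{assumption}

Assumption \ref{ass:oracle} implies that $V$ and $W$ are Lipschitz. It places no restriction on the size of $A$. Quadratic kernels are the classical example of mean-field attraction \citep{dawson1983}. They are not Lipschitz, but their flow is explicit, like that of the entropy.

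For given $d$, $\mu_0$, and $A$, consider the smallest worst-case cost of an algorithm whose error is at most $\eps$ on every instance satisfying both assumptions. We define $Q^*(G,D,\eps)$ as the supremum of this quantity over $d$, $\mu_0$, and $A$. We define $Q_0^*(G,D,\eps)$ in the same way, with $A=0$.

\subsection{Upper Bounds}
We first show that the scheme of Section \ref{sec:scheme} needs no more iterations than the idealized one.

\begin{proposition}
\label{prop:rate}
Suppose that Assumptions \ref{ass:convex} and \ref{ass:oracle} hold. Let $(\mu_t)$ be defined by \eqref{eq:s1}--\eqref{eq:s3}. Draw $\hat t\in\{1,\dots,T\}$ independently, with $\mathbb P(\hat t=t)\propto1+1/t$. Then, for every $\pi\in\cP(\R^d)$ with $\cF(\pi)<\infty$,
\[
\E\cF(\mu_{\hat t})-\cF(\pi)\le\frac{W_2^2(\mu_0,\pi)}{\eta T}+7\eta G^2.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:rate}.
\end{proof}

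The step size must be of order $\eps/G^2$, so that enough virtual particles are averaged. A single particle, however, is only mildly affected by the drift over times much shorter than $1/G^2$. The next result shows that it can cross such an interval with a constant number of queries, however many steps the interval contains.

\begin{lemma}[Fast-Forwarding]
\label{lem:ff}
Let $g_0,\dots,g_{N-1}$ be stochastic oracles on $\R^d$, answered with fresh randomness, with $\|g_k(u)\|\le G$ a.s. Let $K_k(u,\cdot)=\E\,P_\eta(u-\eta g_k(u),\cdot)$. For every $u\in\R^d$ and $\tau\in(0,1)$, one can draw a point whose law is within total variation distance $\tau$ of $K_0\cdots K_{N-1}(u,\cdot)$, with an expected number of queries at most
\[
C\min\big\{N,\;1+N\eta G^2\log(4N/\tau)\big\}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:ff}.
\end{proof}

\begin{theorem}
\label{thm:upper}
Suppose that Assumptions \ref{ass:convex} and \ref{ass:oracle} hold, that $GD\ge1$, and that $0<\eps\le GD/2$. Then Algorithm \ref{alg:main}, with $\eta=\eps/(14G^2)$ and $T=\lceil28G^2D^2/\eps^2\rceil$, has error at most $\eps$ and cost at most
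\[
C\Big(\frac{GD}{\eps}\Big)^4\min\Big\{1,\;\eps\log\frac{GD}\eps\Big\}.
\]
Each draw from its output takes at most $T$ queries.
\end{theorem}
\begin{proof}
The error bound follows from Proposition \ref{prop:rate}. Apply Lemma \ref{lem:ff} to the chain \eqref{eq:chain}, with $\tau=1/(t+1)$. Drawing $Y_t$ then costs at most $C\min\{T,1+T\eps\log(2T)\}$ queries. The updates \eqref{eq:s2} and the second stage cost at most $T$ queries each. The total is at most $CT+CT^2\min\{1,\eps\log(2T)\}$. Since $\eps T\ge1$, the second term dominates.
\end{proof}

\subsection{Lower Bounds}
Both lower bounds use the same potentials, defined on pairs $(\theta,x)\in\R^n\times\R^n$. The $x$-space is divided, in a soft sense, into $n$ cells, according to which coordinate is largest. A hidden sign $a_i$ changes the mass of cell $i$ by a fraction of order $\delta$. At noise level $B$, detecting this takes about $B^2/\delta^2$ queries, and a query effectively probes only one cell. Meanwhile, a particle in cell $i$ pushes on $\theta_i$ with force $\sqrt n$. This leverage makes the optimal $\theta$ depend on all $n$ signs, and it keeps the gradients of order $B$ as long as $n\le B^2$. The main task is to arrange all of this with a jointly convex function.

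\begin{proposition}
\label{prop:hard}
There are universal constants $c_0,C_0>0$ such that the following holds. Let $n\ge32$ be even, $0<\delta\le1/10$, and $B\ge\sqrt n$. There exist $\gamma\in[c_0\delta,\delta/2]$, a measure $\pi_0\in\cP(\R^n)$, a finite set $\cA$, and, for each $a\in\cA$, a point $\theta_a\in\R^n$ and a convex function $U_a$ on $\R^n\times\R^n$ with an unbiased subgradient oracle bounded by $4B$. Writing
\[
f_a(\theta)=-\log\int e^{-U_a(\theta,x)}\dd x,\qquad \pi_a\propto e^{-U_a(\theta_a,\cdot)},
\]
they have the following properties.
\begin{enumerate}
\item[(i)] $\|\theta_a\|=\gamma$ and $W_2(\pi_0,\pi_a)\le C_0\delta$.
\item[(ii)] $f_a(\theta)-f_a(\theta_a)\ge\frac12\min\{\|\theta-\theta_a\|,\frac12\}^2$ for all $\theta$.
\item[(iii)] Let $a$ be uniform on $\cA$. Any procedure that returns $\hat\theta$ with $\E[f_a(\hat\theta)-f_a(\theta_a)]\le\gamma^2/32$ makes at least $nB^2/(1600\delta^2)$ queries in expectation.
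\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:hard}.
\end{proof}

We then add an attractive interaction in $\theta$, which makes all particles share nearly the same value of $\theta$. A single draw from a good output then nearly minimizes $f_a$.

\begin{theorem}
\label{thm:lower}
There is a universal $c>0$ such that, if $GD\ge1$ and $0<\eps\le cGD$, then
\[
Q^*(G,D,\eps)\ge c\,(GD/\eps)^4\min\{1,\eps\}.
\]
The hard instances have $W=0$ and $d\le CG^2D^2/\eps$, and each has a global minimizer within distance $D$ of $\mu_0$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:reduction}.
\end{proof}

\begin{theorem}
\label{thm:lip}
There is a universal $c>0$ such that, if $GD\ge1/c$ and $0<\eps\le cGD$, then
\[
Q_0^*(G,D,\eps)\ge c\,(GD/\eps)^3\min\{1,\eps\}.
\]
The hard instances share one kernel $W$, have $d\le CGD$, and satisfy $\cF_D^*\le\inf\cF+\eps$.
\end{theorem}
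\begin{proof}
See Appendix \ref{app:reduction}.
\end{proof}

\paragraph{Remark} \emph{In both theorems, the kernel is the same for all hard instances. The bounds therefore remain valid if the interaction force generated by any measure of the algorithm's choosing is supplied for free.}

\subsection{Optimal Rates}

\begin{corollary}
\label{cor:main}
If $GD\ge1$ and $0<\eps\le cGD$, then \eqref{eq:main} holds. Moreover, even for $A=0$, no method guarantees error $O(GD\,Q^{-\alpha})$ at cost $Q$, uniformly over $G$, $D$, $Q$, $d$, and $\mu_0$, for any $\alpha>1/3$.
\end{corollary}
\begin{proof}
The first claim combines Theorems \ref{thm:upper} and \ref{thm:lower}. For the second, such a method would give $Q_0^*(G,D,1)=O((GD)^{1/\alpha})$. This contradicts Theorem \ref{thm:lip} as $GD\to\infty$.
\end{proof}

\begin{example}[\textsc{The Price of Interaction}]
Take $\eps=1$ and $GD$ large. Without interaction, \eqref{eq:objective} is log-concave sampling in relative entropy, and $O((GD)^2)$ queries suffice \citep{durmus2019}. A known Lipschitz kernel can raise the cost to at least $c(GD)^3$. A known quadratic kernel can raise it to $c(GD)^4$, and no kernel in our class raises it above $C(GD)^4$.
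\end{example}

\begin{example}[\textsc{Dependence on the Temperature}]
Replace $\Ent$ by $\sigma\Ent$ in \eqref{eq:objective}, with $0<\sigma\le GD$. Dividing by $\sigma$ and applying \eqref{eq:main} shows that, for $\eps\le cGD$, the complexity is $G^4D^4/(\eps^3(\eps+\sigma))$, up to a factor $\log(GD/\eps)$. The exponent of $1/\eps$ changes from four to three when the accuracy falls below the temperature.
\end{example}

\section{Practical Algorithms}
\label{sec:alg}

\subsection{Fast-Forwarding a Block of Steps}
For $j\ge1$ and $u,u',g\in\R^d$, define
\begin{equation}
r_j(u,u',g)=e^{\langle h,\xi\rangle-\|h\|^2/2}-1,\qquad h=-\eta\Sigma_{j\eta}^{-1/2}e^{-j\eta A}g,\qquad \xi=\Sigma_{j\eta}^{-1/2}(u'-e^{-j\eta A}u).
\label{eq:r}
\end{equation}
Thus $1+r_j(u,\cdot,g)$ is the density of $P_{j\eta}(u-\eta g,\cdot)$ with respect to $P_{j\eta}(u,\cdot)$. Algorithm \ref{alg:block} proposes the endpoint of $m$ steps without drift, and corrects it by inspecting the drift at a few random times.

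\begin{algorithm}[ht]
\caption{Fast-forwarding $m$ steps}
\label{alg:block}
\begin{algorithmic}[1]
\Require Start $u$; oracles $g_0,\dots,g_{m-1}$; probabilities $p_j\propto j^{-1/2}$ on $\{1,\dots,m\}$.
\Loop
\State Draw $J\ge0$ with $\mathbb P(J\ge i)=2^{-i}$, and draw $j_1,\dots,j_J$ independently from $p$.
\State Set $k_0=m$ and $k_i=k_{i-1}-j_i$.
\State Simulate the chain $(Z_k)$ with kernel $P_\eta$ and $Z_0=u$, only at those times $k_i$ that are nonnegative.
\State For $1\le i\le J$, set $\omega_i=p_{j_i}^{-1}r_{j_i}\big(Z_{k_i},Z_{k_{i-1}},g_{k_i}(Z_{k_i})\big)$ if $k_i\ge0$, and $\omega_i=0$ otherwise.
\State Let $\bar\omega_i$ be the projection of $\omega_i$ onto $[-\frac14,\frac14]$.
\State With probability $\frac12\sum_{i=0}^J\prod_{l=1}^i(2\bar\omega_l)$, \Return $Z_m$.
\EndLoop
\end{algorithmic}
\end{algorithm}

To simulate $N$ steps with tolerance $\tau$, set
\begin{equation}
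L=2048\log(4N/\tau),\qquad m=\lfloor1/(L\eta G^2)\rfloor.
\label{eq:block}
\end{equation}
If $m=0$, run the chain directly. Otherwise, apply Algorithm \ref{alg:block} to consecutive blocks of $m$ steps, the last of which may be shorter.

\subsection{The Virtual Particle Method}
Algorithm \ref{alg:main} combines this procedure with the scheme of Section \ref{sec:scheme}.

\begin{algorithm}[ht]
\caption{Fast-forwarded virtual particles}
\label{alg:main}
\begin{algorithmic}[1]
\Require Initial law $\mu_0$ with mean $\theta_1$; matrix $A$; bound $G$; step size $\eta$.
\For{$t=1,\dots,T$}
\State Draw $U_1$, and fast-forward \eqref{eq:chain} through $t-1$ steps with tolerance $1/(t+1)$, obtaining $\tilde U$.
\State Set $Y_t=\theta_t+\tilde U$ and $\theta_{t+1}=\theta_t-\eta\,g(Y_t,Y_t)$.
\EndFor
\State \textbf{Seed:} the list $(\theta_t,Y_t)_{t\le T}$, and an index $\hat t\le T$ with $\mathbb P(\hat t=t)\propto1+1/t$.
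\State \textbf{Sampler:} run \eqref{eq:chain} directly up to time $\hat t$, and return $\theta_{\hat t}+U_{\hat t}$.
\end{algorithmic}
\end{algorithm}

\subsection{Discussion}\leavevmode

\paragraph{Computational Considerations} The method stores $2T$ vectors. No iteration depends on $T$ or $D$, so $D$ is needed only to decide when to stop. With $\eta=\eps/(14G^2)$, the error is at most $\eps$ for every $T\ge28G^2D^2/\eps^2$.

\paragraph{Limitations} Fast-forwarding requires a known pointwise bound $G$. This is stronger than the $L^2(\mu)$ bound assumed by \citet{sharrock2025}. The lower bounds are worst-case statements: they use high dimension, an initial law that is not a point mass, and oracle noise that is independent across queries.

\section{Conclusions}
\label{sec:concl}

\subsection{Summary}
For convex Lipschitz potentials and kernels that are convex Lipschitz plus a known quadratic, we have determined the query complexity of free energy minimization with bounded stochastic subgradients, up to one logarithm. It is polynomially larger than the iteration count of idealized methods. At high accuracy, it is also polynomially smaller than the cost of simulating virtual particles step by step.

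\subsection{Future Work}
For $A=0$, our upper and lower bounds differ by a factor of $GD/\eps$, apart from the logarithm, and we do not know the correct order. The complexity with exact subgradients, or from a point mass, is also not settled here. Finally, Algorithm \ref{alg:main} takes $G$ and $\eps$ as inputs. It would be interesting to know whether a distance-based rule such as \textsc{Fuse} can attain \eqref{eq:main} from a query budget, without a target accuracy.

\appendix

\section{Additional Proofs: Upper Bounds}
\label{app:upper}

\subsection{Convergence of the Scheme}
\label{app:rate}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Write $\pi=\theta^*+\nu^*$ with $\nu^*$ centered, and let
\[
R_t^2=\|\theta_t-\theta^*\|^2+W_2^2(\nu_{t-1/2},\nu^*).
\]
By \eqref{eq:split}, $R_1=W_2(\mu_0,\pi)$. For each $t$, the norm of $\theta_t$, the second moment of $\nu_t$, and the density of $\nu_t$ are bounded by deterministic constants. All expectations below are therefore finite.

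Condition on the history before $Y_t$ is drawn, and write $\E_t$ for the conditional expectation. Let $(U,U^*)$ be an optimal coupling of $\nu_t$ and $\nu^*$, and put $X=\theta_t+U$ and $X^*=\theta^*+U^*$. With expectations taken over this coupling only, define
\[
\psi(y)=\E\langle v(X)+w(X-y),U-U^*\rangle+\langle v(y),\theta_t-\theta^*\rangle.
\]
Let $(X',X'^*)$ be an independent copy of $(X,X^*)$. By convexity, and since $w$ is odd,
\begin{align*}
\cE(\mu_t)-\cE(\pi)&\le\E\langle v(X),X-X^*\rangle+\tfrac12\E\langle w(X-X'),(X-X^*)-(X'-X'^*)\rangle\\
&=\E\langle v(X)+w(X-X'),X-X^*\rangle=\int\psi\dd\mu_t.
\end{align*}
The last equality uses $\E\,w(X-X')=0$.

Next, couple $U-\eta g(X,Y_t)$ with $U^*$, and expand the squares in \eqref{eq:s2} and \eqref{eq:s3}. Since $w(0)=0$, we obtain
\[
\E_tR_{t+1}^2\le\|\theta_t-\theta^*\|^2+W_2^2(\nu_t,\nu^*)-2\eta\,\E_t\psi(Y_t)+2\eta^2G^2.
\]
With $\tau_t=1/(t+1)$, we have $\E_t\psi(Y_t)\ge\int\psi\dd\mu_t-2\tau_t\sup|\psi|$. We bound $W_2^2(\nu_t,\nu^*)$ by \eqref{eq:evi} and then use \eqref{eq:lift}. This gives
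\begin{equation}
\E_tR_{t+1}^2\le R_t^2-2\eta[\cF(\mu_t)-\cF(\pi)]+2\eta^2G^2+4\eta\tau_t\sup|\psi|.
\label{eq:onestep}
\end{equation}

Each of the updates \eqref{eq:s2} and \eqref{eq:s3} moves its argument by at most $\eta G$. Hence, almost surely,
\[
\sup|\psi|\le G\big(W_2(\nu_t,\nu^*)+\|\theta_t-\theta^*\|\big)\le G\big(\sqrt2R_{t+1}+2\eta G\big).
\]
By Young's inequality and $\tau_t\le\frac12$, the last term of \eqref{eq:onestep} is at most $\tau_t^2R_{t+1}^2+12\eta^2G^2$. Taking expectations,
\[
(1-\tau_t^2)\,\E R_{t+1}^2\le\E R_t^2-2\eta[\E\cF(\mu_t)-\cF(\pi)]+14\eta^2G^2.
\]
The weights $\alpha_t=1+1/t$ satisfy $\alpha_t(1-\tau_t^2)=\alpha_{t+1}$. Multiplying by $\alpha_t$ and summing, we get
\[
2\eta\sum_{t=1}^T\alpha_t[\E\cF(\mu_t)-\cF(\pi)]\le2R_1^2+14\eta^2G^2\sum_{t=1}^T\alpha_t.
\]
The result follows because $\sum_{t\le T}\alpha_t\ge T$.
\end{proof}

\subsection{Fast-Forwarding}
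\label{app:ff}

\begin{proof}[Proof of Lemma \ref{lem:ff}]
We first analyze Algorithm \ref{alg:block} for a block of $m$ steps, assuming that $\kappa:=G\sqrt{m\eta}\le\frac14$. The acceptance probability lies in $[0,1]$, because the term $i=0$ of the sum equals one and $|2\bar\omega_l|\le\frac12$.

For the analysis of one trial, generate the whole path $(Z_k)_{k\le m}$ and an infinite sequence $(j_i)$, independently of $J$. This defines $\omega_i$ and $\bar\omega_i$ for all $i$, and both vanish for $i>m$. Put
\[
S=\sum_{i\ge0}\omega_1\cdots\omega_i,\qquad \bar S=\sum_{i\ge0}\bar\omega_1\cdots\bar\omega_i.
\]

\emph{Step 1: An exact identity.} Write $P=P_\eta$ and $K_k=P+\Delta_k$. By \eqref{eq:r},
\[
\Delta_kP^{j-1}(u,\mathrm du')=\E\big[r_j(u,u',g_k(u))\big]\,P^j(u,\mathrm du').
\]
Expand $K_0\cdots K_{m-1}$ according to the times $m>k_1>\dots>k_i\ge0$ at which $\Delta$ is selected. With $k_0=m$ and $j_l=k_{l-1}-k_l$, the corresponding term is
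\[
P^{k_i}(\Delta_{k_i}P^{j_i-1})\cdots(\Delta_{k_1}P^{j_1-1}).
\]
The algorithm selects these gaps with probability $p_{j_1}\cdots p_{j_i}$, which cancels the denominators in $\omega_1\cdots\omega_i$. Thus, for every bounded measurable $\varphi$,
\begin{equation}
K_0\cdots K_{m-1}\varphi(u)=\E[\varphi(Z_m)S].
\label{eq:exact}
\end{equation}

\emph{Step 2: The effect of clipping.} Condition on the gaps, and fix $l$ with $k_l\ge0$. Condition also on the path and the oracle answers up to and including time $k_l$. Then
\[
\omega_l=\big(e^{s\chi-s^2/2}-1\big)/p,
\]
where $\chi$ is standard normal, $p=p_{j_l}$, and $s=\|h\|$. Since $\Sigma_t\succeq2te^{-2tA}$, we have $s^2\le\eta G^2/(2j_l)$. Since $\sum_{j\le m}j^{-1/2}\le2\sqrt m$, we have $1/p\le2\sqrt{mj_l}$. Therefore $s/p\le\sqrt2\kappa$, and in particular $s\le1$. The conditional second moment of $\omega_l$ is
\[
(e^{s^2}-1)/p^2\le2s^2/p^2\le4\kappa^2\le\tfrac14.
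\]

Suppose that $|\omega_l|>\frac14$. As $|e^y-1|\le2|y|$ for $|y|\le1$, this forces $|s\chi-s^2/2|>p/8$. As $s^2/2\le\kappa^2p^2\le p/16$, it follows that $|\chi|>1/(16\sqrt2\kappa)$. This event has probability at most $2e^{-1/(1024\kappa^2)}$. By the Cauchy--Schwarz inequality, the conditional means of $|\omega_l|$ and $|\omega_l-\bar\omega_l|$ are thus at most
\[
\tfrac12\qquad\text{and}\qquad\beta:=e^{-1/(2048\kappa^2)},
\]
respectively.

Now telescope $\omega_1\cdots\omega_i-\bar\omega_1\cdots\bar\omega_i$ into $i$ terms, and use $|\bar\omega_l|\le|\omega_l|$. In each term, integrate out the factors in the order $l=1,\dots,i$, which is backward in time. We obtain
\begin{equation}
\E|S-\bar S|\le\sum_{i\ge1}i\,2^{1-i}\beta=4\beta.
\label{eq:clip}
\end{equation}

\emph{Step 3: Rejection sampling.} Since $\mathbb P(J\ge i)=2^{-i}$, one trial satisfies
\[
\E\big[\varphi(Z_m)\mathbf 1_{\{\text{accept}\}}\big]=\tfrac12\E[\varphi(Z_m)\bar S].
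\]
By \eqref{eq:exact} and \eqref{eq:clip}, twice the accepted subprobability measure is within $4\beta$ of $K_0\cdots K_{m-1}(u,\cdot)$ in $L^1$. Normalizing it adds at most $4\beta$. The output law therefore has total variation error at most $4\beta$.

A trial has $J=0$ with probability $\frac12$, and then accepts with probability $\frac12$. The expected number of trials is thus at most four. A trial makes at most $J$ queries, and $\E J=1$. By Wald's identity, a block costs at most four queries in expectation.

\emph{Step 4: Concatenation.} Choose $L$ and $m$ as in \eqref{eq:block}. If $m=0$, direct simulation is exact, and it costs $N\le NL\eta G^2$ queries. If $m\ge1$, every block has $\kappa^2\le1/L\le1/16$, and hence error at most $4e^{-L/2048}=\tau/N$, uniformly in its starting point. The number of blocks is $\lceil N/m\rceil\le\min\{N,1+2NL\eta G^2\}$. Adding the errors and the costs completes the proof.
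\end{proof}

\section{Additional Proofs: Lower Bounds}
\label{app:lower}

\subsection{The Hard Potentials}
\label{app:hard}
Let $\lse(x)=\log\sum_{i=1}^ne^{x_i}$ and $q=\nabla\lse$, so that $q(x)$ is a probability vector. Call $a\in\{\pm1\}^n$ \emph{balanced} if $\sum_ia_i=0$, and put $M_a(x)=\langle a,q(x)\rangle\in(-1,1)$. Define
\begin{equation}
\pi_0\propto e^{-\|x\|_1/2-2\lse(x)},\qquad \pi_a=(1+\delta M_a)\,\pi_0.
\label{eq:pia}
\end{equation}
Since $\lse(x)\ge-\|x\|_1/n$, the measure $\pi_0$ has exponential tails for $n\ge32$. It is exchangeable, so $\E_{\pi_0}M_a=0$, and $\pi_a$ is a probability measure for balanced $a$. For the same reason, $v_n:=\E_{\pi_0}M_a^2$ does not depend on the balanced vector $a$.

\begin{lemma}
\label{lem:base}
There are universal constants $c_0,C_0>0$ such that $v_n\ge2c_0$ and $W_2(\pi_0,\pi_a)\le C_0\delta$, for all even $n\ge32$, balanced $a$, and $\delta\in(0,1/10]$.
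\end{lemma}

\begin{proof}
Let $x_1,\dots,x_n$ be independent, with density $\frac14e^{-|x|/2}$. Put $S_\pm=n^{-2}\sum_{i:a_i=\pm1}e^{x_i}$. Then
\[
v_n=\frac{\E[(S_+-S_-)^2(S_++S_-)^{-4}]}{\E[(S_++S_-)^{-2}]}.
\]
The probability that $\max_ix_i\le t$ equals $2^{-n}e^{nt/2}$ for $t<0$, and is at most $\exp(-\frac n2e^{-t/2})$ for $t\ge0$. The denominator is therefore at most
\[
n^4\int_{\R}2e^{-2t}\,\mathbb P\big(\max_ix_i\le t\big)\dd t\le n^42^{1-n}+n^4\int_0^14y^3e^{-ny/2}\dd y\le C.
\]
For $y\ge1$, we have $\mathbb P(e^{x_1}>y)=\frac12y^{-1/2}$. By the stable limit theorem, $(S_+,S_-)$ converges in law to a pair of independent, nondegenerate, positive $\frac12$-stable variables. By Fatou's lemma, the numerator has a positive lower limit. It is also positive for each $n$, so $\inf_nv_n>0$.

For the second claim, we use
\[
e^{-2\lse(x)}=\int_0^\infty s\exp\Big(-s\sum_ie^{x_i}\Big)\dd s.
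\]
This writes $\pi_0$ as a mixture of the product measures $\rho_s^{\otimes n}$, where $\rho_s\propto e^{-|x|/2-se^x}$. Moreover, $\pi_a$ is the same mixture of the probability measures $(1+\delta M_a)\rho_s^{\otimes n}$.

The potential of $\rho_s$ is convex and is minimized at $x_s=\min\{0,-\log(2s)\}$. Its derivative has absolute value at least $\frac14$ when $|x-x_s|\ge1$. By unimodality, the density at $x_s\pm1$ is at most one. Hence $\rho_s(x)\le e^{-(|x-x_s|-1)/4}$ for $|x-x_s|\ge1$, and $\Var(\rho_s)\le C$. It follows that $C_P(\rho_s^{\otimes n})\le C$, uniformly in $s$ and $n$. By \eqref{eq:liu} and the joint convexity of $W_2^2$, we conclude that $W_2^2(\pi_0,\pi_a)\le C\delta^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
\emph{Step 1: Parameters.} By the Gilbert--Varshamov bound, $\{\pm1\}^{n/2}$ contains at least $e^{n/16}$ vectors $a'$ with pairwise Hamming distance at least $n/8$. Let $\cA$ consist of the balanced vectors $a=(a',-a')$. Put
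\[
\gamma=\delta v_n/2\in[c_0\delta,\delta/2],\qquad \theta_a=-\gamma a/\sqrt n.
\]
Then $\|\theta_a\|=\gamma$. Distinct elements of $\cA$ differ in at least $n/4$ places, so the points $\theta_a$ are at distance at least $\gamma$ from one another.

Let $b=\E_{X\sim\pi_a}M_a(X-\gamma a)$, which does not depend on $a$. We have $\E_{\pi_a}M_a=\delta v_n=2\gamma$, and
\[
M_a(x-\gamma a)=\tanh\big(\operatorname{artanh}M_a(x)-\gamma\big)\in[M_a(x)-\gamma,\,M_a(x)].
\]
Therefore $\lambda:=b/\gamma$ lies in $[1,2]$. By symmetry under the permutations that fix $a$,
\begin{equation}
\E_{X\sim\pi_a}\,q(X-\gamma a)=(\mathbf 1+b\,a)/n.
\label{eq:meanq}
\end{equation}

\emph{Step 2: The potential.} Let $\hub(\theta)$ equal $\|\theta\|^2/2$ for $\|\theta\|\le1$, and $\|\theta\|-\frac12$ otherwise. With the logarithm taken coordinatewise, define
\begin{align}
h_a(x)&=2\lse(x)-\lse\big(x+\log(\mathbf 1+\delta a)\big)-\lse(x-\gamma a),\nonumber\\
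U_a(\theta,x)&=\tfrac12\|x\|_1+\lse(x)+\lse(x+\sqrt n\,\theta)-\frac{\langle\mathbf 1,\theta\rangle}{\sqrt n}+\lambda\hub(\theta)+h_a(x).
\label{eq:U}
\end{align}
Only the last term depends on $a$. The ratio
\[
\frac{q_i(x+\log(\mathbf 1+\delta a))}{q_i(x)}=\frac{1+\delta a_i}{1+\delta M_a(x)}
\]
is within $3\delta$ of one. The ratio $q_i(x-\gamma a)/q_i(x)$ lies in $[e^{-2\gamma},e^{2\gamma}]$, and so is within $2\delta$ of one. Consequently,
\begin{equation}
|\partial_ih_a(x)|\le5\delta\,q_i(x).
\label{eq:sparse}
\end{equation}

For $z\in\R^n$, the quantity $\langle z,\nabla^2\lse(x)z\rangle$ is the variance of $z_i$ when $i\sim q(x)$. For any two positive probability vectors, $\Var_{q'}(z)\le\max_i(q_i'/q_i)\Var_q(z)$. The ratio bounds above therefore give
\[
\nabla^2(\lse+h_a)\succeq(1-5\delta)\nabla^2\lse\succeq0.
\]
Hence $U_a$ is jointly convex.

\emph{Step 3: The minimizer.} At $\theta=\theta_a$, the terms $\lse(x+\sqrt n\theta)$ and $\lse(x-\gamma a)$ cancel, and
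\[
U_a(\theta_a,x)=\tfrac12\|x\|_1+2\lse(x)-\log(1+\delta M_a(x))+\text{const}.
\]
Thus $e^{-U_a(\theta_a,\cdot)}$ is proportional to the measure $\pi_a$ of \eqref{eq:pia}, and (i) follows from Lemma \ref{lem:base}.

Since $\nabla_\theta U_a$ is bounded, $f_a$ is finite and Lipschitz, and we may differentiate under the integral. By \eqref{eq:meanq},
\[
\nabla f_a(\theta_a)=\sqrt n\,\frac{\mathbf 1+ba}{n}-\frac{\mathbf 1}{\sqrt n}-\frac{\lambda\gamma a}{\sqrt n}=0.
\]
By Pr\'ekopa's theorem, $f_a-\lambda\hub$ is convex. Hence
\[
f_a(\theta)-f_a(\theta_a)\ge\lambda\big[\hub(\theta)-\hub(\theta_a)-\langle\theta_a,\theta-\theta_a\rangle\big].
\]
The bracket equals $\frac12\|\theta-\theta_a\|^2$ when $\|\theta-\theta_a\|\le\frac12$, and it is nondecreasing along rays from $\theta_a$. This proves (ii).

\emph{Step 4: The oracle.} At the query $(\theta,x)$, draw an index $i\sim q(x)$. Then draw a sign $\varsigma\in\{\pm1\}$ with mean $\partial_ih_a(x)/(Bq_i(x))$. By \eqref{eq:sparse}, this mean has absolute value at most $5\delta/B$. Return a fixed subgradient of $U_a-h_a$, which does not depend on $a$, with $B\varsigma e_i$ added to its $x$-component. This oracle is unbiased, and its norm is at most
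\[
(\sqrt n+2)+(\sqrt n/2+2)+B\le4B.
\]

\emph{Step 5: Information.} Compare this oracle with the one in which $\varsigma$ is a fair sign. A sign with mean $t$ has relative entropy at most $t^2$ with respect to a fair sign. Suppose that the procedure makes $Q$ queries in expectation. By the chain rule, the mutual information between $a$ and the record of the first $k$ queries, including the procedure's internal randomness, is at most $25\delta^2Q/B^2$. Letting $k\to\infty$, the same bound holds for the mutual information between $a$ and $\hat\theta$.

By (ii), the event $\|\hat\theta-\theta_a\|\ge\gamma/2$ implies $f_a(\hat\theta)-f_a(\theta_a)\ge\gamma^2/8$. Under the hypothesis of (iii), it has probability at most $\frac14$. Outside this event, $a$ is recovered by rounding $\hat\theta$ to the nearest of the points $(\theta_{a''})_{a''\in\cA}$. Fano's inequality now gives
\[
\frac{25\delta^2Q}{B^2}\ge\frac34\cdot\frac n{16}-\log2\ge\frac n{64},
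\]
which is (iii).
\end{proof}

\subsection{From Potentials to Free Energies}
\label{app:reduction}

\begin{proof}[Proof of Theorems \ref{thm:lower} and \ref{thm:lip}]
In Steps 1--4, we assume that $\eps\le\eps_*:=(c_0/80)^2$. We set $\delta=8\sqrt\eps/c_0\le1/10$, so that $\gamma^2/32\ge2\eps$, and we put $C_1=C_0+1$.

\emph{Step 1: A reduction.} Work on $\R^{2n}$, with $V=U_a$ and a kernel $W_A(\theta,x)=\Omega(\theta)$ that does not depend on $a$. Let $\cF_a$ be the resulting free energy. Its oracle is that of $U_a$ plus a known term. For $\nu\in\cP(\R^n)$, put
\[
\cI(\nu)=\frac12\iint\Omega(\theta-\theta')\dd\nu(\theta)\dd\nu(\theta')+\Ent(\nu),\qquad \cI^*=\inf\cI.
\]
Let $\nu$ be the $\theta$-marginal of $\mu$. The chain rule for entropy and the Gibbs principle, applied conditionally on $\theta$, give
\begin{equation}
\cF_a(\mu)\ge\int f_a\dd\nu+\cI(\nu)\ge\int f_a\dd\nu+\cI^*.
\label{eq:reduce}
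\end{equation}
We will construct a law $\mu_0$, independent of $a$, and measures $\Pi_a$ such that
\begin{equation}
W_2(\mu_0,\Pi_a)\le C_1\delta,\qquad \cF_a(\Pi_a)\le f_a(\theta_a)+\cI^*+\eps.
\label{eq:goal}
\end{equation}
Note that \eqref{eq:reduce} and \eqref{eq:goal} imply $\cF_a(\Pi_a)\le\inf\cF_a+\eps$.

Suppose that an algorithm satisfies $\E[\cF_a(\hat\mu)-\cF_a(\Pi_a)]\le\eps$ for uniformly random $a$. By \eqref{eq:reduce} and \eqref{eq:goal}, the $\theta$-component $\hat\theta$ of one draw from $\hat\mu$ satisfies $\E[f_a(\hat\theta)-f_a(\theta_a)]\le2\eps$. By Proposition \ref{prop:hard}(iii), the cost of the algorithm, averaged over $a$, is at least
\begin{equation}
nB^2/(1600\delta^2).
\label{eq:cost}
\end{equation}

\emph{Step 2: A quadratic kernel.} Take $W=0$, $\Omega(\theta)=\Lambda\|\theta\|^2/2$, and $\mu_0=\delta_0\otimes\pi_0$, where $\delta_0$ is the point mass at the origin. The interaction energy equals $\min_z\frac\Lambda2\int\|\theta-z\|^2\dd\nu$. By the Gibbs principle, $\cI^*=-\log\int e^{-\Lambda\|\theta\|^2/2}\dd\theta$, and
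\[
\inf\cF_a=\cI^*+\inf_zf_a^\Lambda(z),\qquad f_a^\Lambda(z)=-\log\E\,e^{-f_a(z+\xi/\sqrt\Lambda)},\qquad\xi\sim\mathcal N(0,I_n).
\]
Since $f_a$ is Lipschitz, $f_a^\Lambda\to f_a$ uniformly as $\Lambda\to\infty$. By convexity and Proposition \ref{prop:hard}(ii), $f_a$ is coercive, with unique minimizer $\theta_a$. Hence $f_a^\Lambda$ has a minimizer $z_\Lambda$, with $z_\Lambda\to\theta_a$ and $f_a^\Lambda(z_\Lambda)\to f_a(\theta_a)$. The measure
\[
\Pi_a\propto\exp\big(-U_a(\theta,x)-\Lambda\|\theta-z_\Lambda\|^2/2\big)
\]
is then a global minimizer of $\cF_a$.

Substitute $\theta=z_\Lambda+\xi/\sqrt\Lambda$. The unnormalized density of $(\xi,x)$ converges pointwise to $e^{-\|\xi\|^2/2-U_a(\theta_a,x)}$. For large $\Lambda$, it is bounded by this limit times $e^{4B(1+\|\xi\|)}$. By dominated convergence, $\Pi_a\to\delta_{\theta_a}\otimes\pi_a$ weakly and with convergence of second moments, and hence in $W_2$. The limit is within distance $\gamma+C_0\delta<C_1\delta$ of $\mu_0$. Since $\cA$ is finite, one sufficiently large $\Lambda$ gives \eqref{eq:goal} for all $a$. The oracle is bounded by $4B$.

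\emph{Step 3: A Lipschitz kernel.} Take $A=0$ and $\Omega(\theta)=\Lambda\|\theta\|_1$, where $\Lambda=C_2\sqrt n/\delta$ and $C_2\ge1$ is a large universal constant. We first identify $\cI^*$. In one dimension, let $\nu$ have density $p$ and distribution function $F$. Applying $y\ge1+\log y$ to $y=\Lambda F(1-F)/p$ gives
\[
\cI(\nu)=\Lambda\int F(1-F)+\int p\log p\ge\int p\,\big[1+\log\big(\Lambda F(1-F)\big)\big]=\log\Lambda-1.
\]
Equality holds for the logistic law $F(t)=(1+e^{-\Lambda t})^{-1}$. In $n$ dimensions, the interaction energy is a sum over coordinates, and $\Ent(\nu)$ is at least the sum of the marginal entropies. So $\cI^*$ is attained by the product $\nu^\circ$ of $n$ such logistic laws.

Set $\mu_0=\nu^\circ\otimes\pi_0$ and $\Pi_a=(\theta_a+\nu^\circ)\otimes\pi_a$. Then $W_2(\mu_0,\Pi_a)\le C_1\delta$. For independent $\zeta\sim\nu^\circ$ and $X\sim\pi_a$,
\begin{align*}
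\cF_a(\Pi_a)-f_a(\theta_a)-\cI^*&=\E\big[U_a(\theta_a+\zeta,X)-U_a(\theta_a,X)\big]\\
&\le\E\log\sum_iq_i(X-\gamma a)\,e^{\sqrt n\zeta_i}+\frac\lambda2\E\|\zeta\|^2\\
&\le\log\E\,e^{\sqrt n\zeta_1}+\E\|\zeta\|^2\le Cn/\Lambda^2.
\end{align*}
The first inequality uses \eqref{eq:U}, $\E\zeta=0$, and the $1$-smoothness of $\hub$. The second is Jensen's inequality. The third holds because $\Lambda\zeta_1$ is standard logistic and $\sqrt n/\Lambda\le\frac12$. Since $n/\Lambda^2=\delta^2/C_2^2$, a large enough $C_2$ gives \eqref{eq:goal}. The oracle is bounded by $4B+C_2n/\delta$.

\emph{Step 4: Choice of $n$ and $B$.} Dilating space multiplies distances by some factor, divides gradients by the same factor, and changes $\cF_a$ by a constant. It thus suffices that the oracle bound, multiplied by $C_1\delta$, is at most $GD$. After a dilation, the oracle is then bounded by $G$ and $W_2(\mu_0,\Pi_a)\le D$. In that case $\cF^*_D\le\cF_a(\Pi_a)$, so \eqref{eq:cost} applies to every algorithm with error at most $\eps$.

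Take $B=GD/(8C_1\delta)$. For the quadratic kernel, let $n$ be the largest even integer not exceeding $B^2$. If $G^2D^2/\eps\ge C$, then $n\ge32$, and \eqref{eq:cost} is at least $cG^4D^4/\eps^3$. For the Lipschitz kernel, let $n$ be the largest even integer not exceeding $GD/(2C_1C_2)$. If $GD\ge C$, then $32\le n\le B^2$, and \eqref{eq:cost} is at least $cG^3D^3/\eps^2$. When $c$ is small, the hypotheses of the two theorems imply these respective conditions. This proves both theorems for $\eps\le\eps_*$.

\emph{Step 5: Larger $\eps$.} Suppose that $\eps>\eps_*$. Put
\[
k=\lceil\eps/\eps_*\rceil,\qquad \eps'=\eps/k\in[\eps_*/2,\eps_*],\qquad G'=G/\sqrt k,\qquad D'=D/\sqrt k.
\]
Then $G'D'/\eps'=GD/\eps\ge1/c$, so Step 4 applies to $(G',D',\eps')$ when $c$ is small.

Form the product of $k$ of the resulting instances, with independent uniform labels $a^1,\dots,a^k$. That is, add their potentials and kernels, take the product of their initial laws, and concatenate independent answers from their oracles. The new oracle is bounded by $G$, and $\Pi=\bigotimes_j\Pi_{a^j}$ is within distance $D$ of the new initial law. If $\mu$ has block marginals $\mu^j$, then
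\[
\cF(\mu)\ge\sum_{j=1}^k\cF_{a^j}(\mu^j),
\]
with equality for product measures. Hence $\Pi$ is a global minimizer in the quadratic case, and $\cF(\Pi)\le\inf\cF+\eps$ in the Lipschitz case.

If an algorithm has error at most $\eps$ on these products, then some fixed $j$ satisfies $\E[\cF_{a^j}(\hat\mu^j)-\cF_{a^j}(\Pi_{a^j})]\le\eps'$. This yields an algorithm for a single instance, at no greater cost: place that instance in position $j$, draw the other labels and include them in the seed, simulate their oracles, and return block $j$. By Steps 1--4, the cost is at least $c(GD/\eps)^4\eps'$ in the quadratic case, and $c(GD/\eps)^3\eps'$ in the Lipschitz case. Since $\eps'\ge\eps_*/2$, both lower bounds follow. The dimension is $2nk$, which is at most $CG^2D^2/\eps$ in the first case and $CGD$ in the second.
\end{proof}

\end{document}
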